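# Capacity and Forced Forgetting in Learning With Incremental Instances and Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a blocky trapezoidal data stream, each block of instances brings new features, and one linear classifier is kept for all blocks. We ask whether this classifier can remain correct on the past and still predict the future. For Gaussian features, it usually cannot. Suppose that block $t$ has $n_t$ instances and $d_t$ features, with $\sum_t n_t/d_t=\infty$. Then, under any label noise, and even after a single wrong label, the test accuracy of every linear classifier that fits the stream tends to $1/2$. The capacity of such an imperfect stream is two instances per feature, however strong the signal is. Both facts contrast with the known behavior in a fixed feature space. When the label depends on finitely many features and $\alpha<2$ instances arrive per feature, the best advantage over guessing after $n$ instances has order $n^{-\alpha/(4-2\alpha)}$. Under persistent noise, allowing training error $\varepsilon$ raises it to $\varepsilon^{\alpha/(4-2\alpha)}$, up to a factor $C^{1+\log^*(1/\varepsilon)}$. For random labels, we obtain an exact finite-sample law and a Kolmogorov limit at capacity.**

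***Index Terms*—Benign overfitting, blocky trapezoidal data streams, capacity, linear separability.**

## Nomenclature

| Symbol | Meaning |
|---|---|
| $n_t,\ m_t,\ d_t$ | Numbers of instances, new features, and all features on round $t$. |
| $D_i$ | Number of features observed for instance $i$. |
| $\sigma_i,\ \Lambda_n$ | Slack $2D_i-i$ and cumulative load $\sum_{i\le n}1/\sigma_i$. |
| $G_{k,n}$ | Growth factor $e^{(\Lambda_n-\Lambda_k)/2}$. |
| $V_n$ | Set of classifiers that fit the first $n$ instances. |
| $\mathrm{adv}(w)$ | Test accuracy of $w$ minus $1/2$. |
| $\Delta_{n,k}$ | Best advantage with at most $k$ mistakes on the first $n$ instances. |

## I. Introduction

A monitoring system that keeps installing detectors collects short records at first and longer ones later. Gu, Qian, and Hou [1] call such data a blocky trapezoidal data stream. Their algorithm IIF learns a weight vector for each group of features and concatenates these vectors into a fused classifier. One motivation is that a model trained on the latest block alone wastes the earlier ones.

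This raises a question about the fused classifier itself: *how much of the past can it classify correctly while remaining accurate?* New features keep supplying degrees of freedom, so one might expect them to absorb a few noisy labels at little cost. In a fixed feature space, spare features do absorb noise.

The trapezoidal shape prevents this. An old instance can be corrected only through old features. The correction perturbs the scores of all later instances, which then need corrections of their own. These corrections multiply until they dominate the informative weights.

The contributions of this article are as follows. They concern all linear classifiers, whichever algorithm produces them.

1. For random labels, we find the exact law of the largest weight that a fitting classifier can keep on the oldest direction. At two instances per feature, it decays as $e^{-K\sqrt n}$, where $K$ is asymptotically Kolmogorov distributed (Theorems 1 and 2).
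2. For every imperfect stream, the capacity is two instances per feature. If $\sum_t n_t/d_t=\infty$, all fitting classifiers degenerate to guessing (Theorem 3).
3. For general shapes below capacity and labels that depend on finitely many features, we determine the rate of this decay and the tradeoff between training mistakes and test accuracy. Giving up the oldest instances is nearly optimal (Theorems 4 and 5).

Section II reviews related work, and Section III describes the setting. Section IV develops the approach, and Section V proves the theorems. Section VI gives examples, and Section VII concludes.

## II. Related Work

### A. Fixed Feature Space

Cover [2] and Wendel [3] computed the probability that randomly labeled points are separable, which gives a capacity of two instances per feature. Candès and Sur [4] showed that, for Gaussian features with logistic labels, the threshold increases with the signal strength. Below the threshold, the maximum margin classifier has a nontrivial limiting accuracy [5], [6]. With many more features than instances, it can fit noisy labels and be nearly optimal [7], [8].

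Negative results are also known. Interpolation can preclude invariance [9], and good prediction can require misfitting in a stylized regression design [10]. Liu and Xia [11] study benign overfitting when input blocks are fused. In these works, every instance carries every feature.

### B. Dynamic Feature Space

Work on trapezoidal streams has provided relative loss bounds [1], [12] and generalization bounds for particular strategies [13]. Verchand and Montanari [14] analyze logistic regression with randomly missing entries. We know of no earlier result on the capacity of trapezoidal streams with informative labels, or on the accuracy of the classifiers that fit them.

Our two elementary tools are classical. Lemma 1 is the inclusion–exclusion identity behind region counting [2], [15] and Lawrence's lopsided sets [16]. Lemma 2 is one step of the Bartlett decomposition. Viswanath and Trefethen [17] used such a recursion to explain the ill-conditioning of triangular Gaussian matrices; see also [18]. The separability probability in Theorem 1 can also be derived from [15] and the theory of lattice path matroids [19], and we do not claim that formula as new.

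## III. Preliminaries

On round $t=1,2,\dots$, a block of $n_t\ge1$ instances arrives with $m_t\ge1$ new features, and $d_t=m_1+\dots+m_t$. Number the instances in order of arrival, and put $D_i=d_t$ when instance $i$ is in block $t$. Thus $\sum_i1/D_i=\sum_tn_t/d_t$.

Let $X$ be an infinite sequence of independent standard Gaussians, and let $Y\in\{-1,1\}$ have any joint law with $X$. Take independent copies $(X_i,Y_i)$. The observed instance $x_i$ is $X_i$ with the coordinates beyond $D_i$ set to zero, and its recorded label is $y_i$.

A classifier $w$ *fits* instance $i$ if $y_iw\cdot x_i>0$. Let $V_n\subset\mathbb R^{D_n}$ consist of those that fit the first $n$ instances. Define
$$\mathrm{adv}(w)=P(Yw\cdot X>0)-\tfrac12 .$$
Let $\Delta_{n,k}$ be the supremum of $\mathrm{adv}(w)$ over nonzero $w\in\mathbb R^{D_n}$ that fit all but at most $k$ of the first $n$ instances. Suprema over empty sets are zero.

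Rescaling the features changes neither separability nor $\Delta_{n,k}$, so their variances are immaterial. Correlated nondegenerate Gaussian features reduce to this setting by the Cholesky factorization, if missing features are replaced by their conditional means.

The stream is *imperfect* in either of the following cases.

- **(N) Persistent noise.** No nonzero $w\in\ell^2$ satisfies $Y=\mathrm{sign}(w\cdot X)$ almost surely, and $y_i=Y_i$ for all $i$.
- **(W) One wrong label.** $Y=\mathrm{sign}(w^*\cdot X)$ with $0\ne w^*\in\mathbb R^{D_1}$, and $y_i=Y_i$ except at one fixed index, where the label is reversed.

The shape is *subcritical* if, for some $\delta\in(0,1]$,
$$\sigma_i:=2D_i-i\ge\delta i\quad\text{for all }i. \tag{1}$$
Then $1\le\sigma_i\le2D_i\le2\sigma_i/\delta$. We put
$$\Lambda_n=\sum_{i\le n}\frac1{\sigma_i},\qquad G_{k,n}=e^{(\Lambda_n-\Lambda_k)/2}.$$

The label *depends on $s$ features* if $E[Y\mid X]$ is a function of the first $s$ coordinates $X^{\le s}$. In that case, split $y_ix_i=(S_i,z_i)$ and $w=(\beta,u)$ after coordinate $s$. The $z_i$ are independent standard Gaussian vectors in $\mathbb R^{p_i}$, where $p_i=(D_i-s)_+$. They are independent of all pairs $(X_i^{\le s},y_i)$.

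Put $S=YX^{\le s}$ and $\mu=ES$. For $u\ne0$, we have $\mathrm{adv}(w)=E\Phi(\beta\cdot S/\|u\|)-\frac12$, where $\Phi$ is the standard normal distribution function. Hence
$$|\mathrm{adv}(w)|\le\frac{\|\beta\|}{\|u\|},\qquad \mathrm{adv}(w)=\frac{\mu\cdot\beta}{\sqrt{2\pi}\,\|u\|}+O\!\left(\frac{\|\beta\|^3}{\|u\|^3}\right). \tag{2}$$

Positive constants $c,C$ may change between lines and depend only on $\delta$, $s$, and the law of $(X,Y)$. An event is *$k$-likely* if its probability is at least $1-Ce^{-ck}$. By enlarging $C$, we may assume that $k$ is large when proving such a statement.

We use the Hoeffding, Bernstein, chi-square, and Gaussian concentration inequalities [20]. We also use the following three facts.

- The set $[n]=\{1,\dots,n\}$ has at most $(en/q)^q$ subsets of size at most $q$, for $0<q\le n$.
- For independent $W_i\ge0$ [21],
$$P\Big(\sum W_i\le\sum EW_i-1\Big)\le\exp\Big(-\frac1{2\sum EW_i^2}\Big). \tag{3}$$
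- For a matrix with independent centered entries [22],
$$E\|M\|\le C\Big[\max_i\Big(\sum_jEM_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_iEM_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}EM_{ij}^4\Big)^{1/4}\Big]. \tag{4}$$

## IV. Our Approach

We first replace inequalities by equations, and then follow the norm of the smallest solution. An infeasible system has minimum norm $\infty$.

### A. Reduction to Equations

*Lemma 1:* Let $K\subset\mathbb R^D$ be closed and convex. Let $f_i$, $i\in I$, be finitely many independent random affine functions, with $f_i$ distributed as $-f_i$. If $A$ is an independent uniform subset of $I$, then
$$P(\exists w\in K:\ f_i(w)\ge0\ \ \forall i\in I)=P(\exists w\in K:\ f_i(w)=0\ \ \forall i\in A).$$

*Proof:* Write $\iota(L)=1$ if $L\neq\emptyset$, and $\iota(\emptyset)=0$. For convex $L$ and affine $f$,
$$\iota(L\cap\{f\ge0\})+\iota(L\cap\{f\le0\})=\iota(L)+\iota(L\cap\{f=0\}).$$
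Condition on all constraints except the $i$th and take expectations. By symmetry, the inequality $f_i\ge0$ may be replaced by $f_i=0$ with probability $1/2$ and deleted otherwise. Do this for each $i$ in turn. ∎

Intersecting $K$ with balls shows that the minimum norms of the two systems have the same law.

*Lemma 2:* Consider linear equations with minimum norm $R<\infty$, whose normals span a subspace $N\subset\mathbb R^p$. Add the equation $z\cdot u=b$, where $z$ is an independent standard Gaussian vector in $\mathbb R^p$, and put $r=p-\dim N$. If $r\ge1$, the new minimum norm satisfies
$$R'^2=R^2+\frac{(b-Rg)^2}{\chi^2}, \tag{5}$$
where $g$ is standard Gaussian and $\chi^2$ is an independent chi-square variable with $r$ degrees of freedom. If $r=0$ and $R>0$, then $R'=\infty$ almost surely.

*Proof:* The solutions form the set $u_0+N^\perp$, with $u_0\in N$ and $\|u_0\|=R$. The variable $z\cdot u_0=Rg$ is independent of the projection $z'$ of $z$ on $N^\perp$. The smallest correction in $N^\perp$ has norm $|b-Rg|/\|z'\|$. If $r=0$, then $z'=0$. ∎

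We always add equations in increasing order of $i$, and write $R_i,g_i,\chi_i^2,r_i$ for the quantities at index $i$. For a fixed set of equations, the ranks are almost surely deterministic, so the variables $g_i,\chi_i^2$ are independent. Where $g_i$ is not determined by the system, we take an auxiliary Gaussian.

### B. Growth of the Norm

In this subsection, the shape is subcritical and the label depends on $s$ features. Put $b_i=1+\|X_i^{\le s}\|$.

*Lemma 3:* Let $1\le k\le n$.

(a) Fix a unit vector $a\in\mathbb R^{p_k}$ and a set $B\subset(k,n]$ with $|B|\le k$. It is $k$-likely that every $u$ with $a\cdot u\ge1$ and $z_i\cdot u\ge0$ for all $i\in(k,n]\setminus B$ satisfies $\|u\|\ge cG_{k,n}$.

(b) It is $k$-likely that some $v\in\mathbb R^{p_n}$ with $\|v\|\le CG_{k,n}$ satisfies $z_i\cdot v\ge0$ for $i\le k$ and $z_i\cdot v\ge b_i$ for $k<i\le n$.

*Proof:* Put $\epsilon_i=(k/i)^{1/4}$. By (1),
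$$\sum_{i>k}\frac{\epsilon_i}{\sigma_i}\le C,\qquad\sum_{i>k}\frac1{\sigma_i^2}\le\frac Ck,\qquad\sum_{i>k}e^{-c\epsilon_i^2i}\le Ce^{-c'k}. \tag{6}$$
Let $\xi_1,\xi_2,\dots$ be independent fair bits. By Hoeffding's inequality and (6), it is $k$-likely that
$$\Big|\sum_{j<i}\xi_j-\frac i2\Big|\le\frac{\epsilon_i\sigma_i}8\quad\text{for all }i>k. \tag{7}$$

(a) By scaling, we may require $a\cdot u=1$. By Lemma 1, it suffices to study this equation together with $z_i\cdot u=0$ for those $i\in(k,n]\setminus B$ with $\xi_i=1$. While the system is feasible, (7) gives
$$r_i\le D_i-\sum_{j<i}\xi_j+2k\le\frac{\sigma_i}2(1+C\epsilon_i).$$
The chi-square tail bound and (6) make it $k$-likely that all these steps satisfy $\chi_i^2\le1/h_i$, where $h_i=2/[\sigma_i(1+C'\epsilon_i)]$. Then (5) gives
$$\log R_n^2\ge\sum_{i\in(k,n]\setminus B}\xi_i\log(1+h_ig_i^2).$$
The $i$th term has mean at least $h_i/2-3h_i^2/4$ and second moment at most $3h_i^2$. Also, $\sum_{i\in B}1/\sigma_i\le1/\delta$. By (6), the means sum to at least $\Lambda_n-\Lambda_k-C$, and the second moments sum to at most $C/k$. Now apply (3).

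(b) Cut $(k,n]$ into consecutive intervals on which $\Lambda$ increases by between $1$ and $2$, allowing a smaller increase on the last one. Fix one interval $I=(l,l']$, and use (6) and (7) with $l$ in place of $k$. By Bernstein's inequality, it is $l$-likely that $\sum_{i\in I}b_i^2/\sigma_i\le C$. Condition on such values of $b_i$.

Let $J$ be a residue class in $I$ modulo $\lceil16/\delta\rceil$. We seek $v_J$ with $z_i\cdot v_J=b_i$ on $J$ and $z_i\cdot v_J\ge0$ on $[n]\setminus J$. Apply Lemma 1 conditionally on $(z_i)_{i\in J}$. It replaces the inequalities by homogeneous equations at the indices with $\xi_i=1$. For this system, $R_l=0$.

Put $\eta_i=\min(1,l'/i)$. Since $|J\cap[i]|\le\eta_i\sigma_i/16+1$ and $l$ is large, (7) gives
$$r_i\ge\frac{\sigma_i}2\Big(1-\frac{5\epsilon_i}{16}-\frac{\eta_i}8\Big)\quad\text{for }i>l.$$
It is therefore $l$-likely that all these steps satisfy $\chi_i^2\ge\frac{\sigma_i}2(1-\frac{\epsilon_i}2-\frac{\eta_i}8)$, and hence
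$$1/\chi_i^2\le h_i':=\frac2{\sigma_i}\big(1+C(\epsilon_i+\eta_i)\big).$$

Inside $I$, (5) yields $R_i^2\le R_{i-1}^2(1+Cg_i^2/\sigma_i)+Cb_i^2/\sigma_i$. Thus
$$R_{l'}^2\le C\exp\Big(C\sum_{i\in I}g_i^2/\sigma_i\Big),\qquad R_n^2\le R_{l'}^2\exp\Big(\sum_{l'<i\le n}h_i'\xi_ig_i^2\Big).$$
The first sum has mean at most $2$. The second has mean at most $\Lambda_n-\Lambda_{l'}+C$, by (6) and the bound $\sum_{i>l'}\eta_i/\sigma_i\le1/\delta$. In both sums, the largest coefficient and the sum of squared coefficients are at most $C/l$. Bernstein's inequality shows that $R_n\le CG_{l,n}$ is $l$-likely.

Finally, let $v$ be the sum of the $v_J$ over all classes and intervals. On the $j$th interval, counting from zero, $G_{l,n}\le e^{-j/2}G_{k,n}$. The norms therefore sum to at most $CG_{k,n}$. The left endpoints are distinct integers $l\ge k$, so the failure probabilities sum to at most $Ce^{-ck}$. ∎

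For a set $B$ of ignored instances, define
$$\kappa_n(B)=\inf\{\|u\|:\ \|\beta\|_\infty=1,\ \ \beta\cdot S_i+u\cdot z_i\ge0\ \ \forall i\in[n]\setminus B\}.$$
This is the amount of uninformative weight needed per unit of informative weight. It is nondecreasing in $n$. The next lemma shows that, once it is large, the signal cannot slow its growth.

*Lemma 4:* Fix $k\le n$ and $B$ with $|B|\le k$. With probability at least $1-Ce^{-c_1k}$,
$$\kappa_n(B)\ge(c_0\kappa_k(B)-C_0)\,G_{k,n},$$
where $c_0,c_1,C_0$ are positive constants.

*Proof:* Fix one of the $2s$ facets $F$ of the cube $[-1,1]^s$. Let $P_F$ be the polyhedron of all $u\in\mathbb R^{p_k}$ that satisfy the constraints in $[k]\setminus B$ for some $\beta\in F$. An empty $P_F$ contributes nothing to $\kappa_n(B)$. If $0\in P_F$, then $\kappa_k(B)=0$ and the claim is trivial.

Otherwise, write the point of $P_F$ nearest to zero as $\kappa a$, with $\|a\|=1$. Then $\kappa\ge\kappa_k(B)$, and $a\cdot u\ge\kappa$ on $P_F$. The vector $a$ depends only on the first $k$ instances, so Lemma 3(a) applies to it conditionally.

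Take $v$ from Lemma 3(b). Suppose that $(\beta,u)$ is feasible at time $n$ with $\beta\in F$, and put $u'=u+\sqrt s\,v$. The truncation of $u'$ to $\mathbb R^{p_k}$ lies in $P_F$, so $a\cdot u'\ge\kappa$. For $i\in(k,n]\setminus B$,
$$z_i\cdot u'\ge-\beta\cdot S_i+\sqrt s\,b_i\ge0.$$
Hence $\|u'\|\ge c\kappa G_{k,n}$. Subtract $\sqrt s\|v\|$, and take a union bound over the facets. ∎

## V. Theoretical Analysis

### A. Random Labels

Let $a=y_1x_1/\|x_1\|$ and $\gamma_n=\sup_{w\in V_n}a\cdot w/\|w\|$. When $D_1=1$, this is the largest relative weight that a fitting classifier can give the first feature.

*Theorem 1:* Let the labels be independent of the features, and let the shape be arbitrary. Take a uniform subset $A$ of $\{2,\dots,n\}$ and put $q_i=D_i-|A\cap[i]|$. Then
$$P(V_n\ne\emptyset)=P(q_i\ge1\ \ \forall i\in A),\qquad\gamma_n^2\overset{d}{=}\prod_{i\in A}U_i .$$
Given $A$, the $U_i$ are independent $\mathrm{Beta}(q_i/2,1/2)$ variables, with $U_i=0$ when $q_i\le0$.

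*Proof:* Condition on $a$, and consider the system $a\cdot w=1$, $y_ix_i\cdot w\ge0$ for $2\le i\le n$. Given the components of $y_ix_i$ orthogonal to $a$, the vectors $(a\cdot y_ix_i)_i$ that make it feasible form a convex set. Its boundary is null, and its interior points give strictly feasible systems. Thus, almost surely, the system is feasible exactly when $V_n\ne\emptyset$, and its minimum norm is $1/\gamma_n$.

Now apply Lemmas 1 and 2. While the system is feasible, an equation with index $i\in A$ has $r_i=q_i$. It multiplies $R^{-2}$ by $\chi_i^2/(\chi_i^2+g_i^2)$, which has the law of $U_i$. ∎

*Theorem 2:* In Theorem 1, take $n_t=2$, $m_t=1$, and $n=2T$. Then $P(V_n\ne\emptyset)=\binom{2T}{T}4^{-T}$. For every $x>0$,
$$P\big(\gamma_n\ge e^{-x\sqrt n}\ \big|\ V_n\ne\emptyset\big)\longrightarrow\sum_{j\in\mathbb Z}(-1)^je^{-2j^2x^2}.$$

*Proof:* Put $N=n-1$ and $W_j=j-2|A\cap[j+1]|$ for $0\le j\le N$. This is a simple random walk, and $q_{j+1}=\lfloor W_j/2\rfloor+1$. Separability corresponds to the walk staying nonnegative. The reflection principle gives the stated probability, which has order $N^{-1/2}$.

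We first bound the visits to a level $h\ge0$. The walk killed at $-1$ visits $h$ twice on average. From $h$, it survives a further $N/2$ steps with probability at most $C(h+1)/\sqrt N$. This controls the visits up to time $N/2$. For $j>N/2$, the ballot formula bounds the probability of surviving to time $j$ with $W_j=h$ by $C(h+1)j^{-3/2}$. Conditionally on survival, the expected number of visits to $h$ is therefore at most $C(h+1)$. Under this conditioning,
$$E\sum_j\frac1{(W_j+1)^2}\le C\log n,\qquad E\sum_j\frac{\mathbf 1\{W_j\le\epsilon\sqrt N\}}{W_j+1}\le C(\epsilon\sqrt N+1). \tag{8}$$

Given $A$, the variable $-\log U_i$ has mean $1/q_i+O(q_i^{-2})$ and variance $O(q_i^{-2})$. The upcrossing and downcrossing counts of each edge differ by at most one. By the first bound in (8),
$$-2\log\gamma_n\overset d=\sum_{j:\,W_j<W_{j-1}}\frac2{W_j+1}+O_P(\log n)=\sum_{j\le N}\frac1{W_j+1}+O_P(\log n).$$

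The conditioned path $W_{\lfloor Nt\rfloor}/\sqrt N$ converges in law to the Brownian meander $\mathfrak m$ [23]. Replace $W_j+1$ by $\max(W_j+1,\epsilon\sqrt N)$, pass to the limit, and then let $\epsilon\to0$ using the second bound in (8). This gives
$$\frac{-2\log\gamma_n}{\sqrt n}\ \Rightarrow\ \int_0^1\frac{dt}{\mathfrak m(t)}.$$
By an identity of Biane and Yor, this integral has the law of twice the maximum absolute value of a standard Brownian bridge [24, Sec. 4.3]. That maximum has the stated Kolmogorov distribution function. ∎

### B. Arbitrary Labels

Here the label may depend on all features, including those that have not yet arrived.

*Lemma 5:* Suppose that the stream is imperfect and $\sum_i1/D_i=\infty$. Almost surely, for every $s$,
$$\sup\{\|w^{\le s}\|:\ w\in\ell^2,\ \|w\|=1,\ y_iw\cdot x_i\ge0\ \ \forall i\le n\}\longrightarrow0.$$

*Proof:* Put $H_n=\sum_{i\le n}1/D_i$. Writing $t_-=\max(-t,0)$, define
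$$F_n(w)=\frac1{H_n}\sum_{i\le n}\frac{(y_iw\cdot x_i)_-}{D_i},\qquad F(w)=E(Yw\cdot X)_- .$$
Let $M_n$ have rows $x_i/\sqrt{D_i}$ for $i\le n$. By Cauchy–Schwarz, $F_n$ is Lipschitz with constant $L_n=\|M_n\|/\sqrt{H_n}$. By (4), $E\|M_n\|\le C(1+\sqrt{H_n})$, so $EL_n$ is bounded. The function $F$ is $1$-Lipschitz.

For finitely supported $w$, all but finitely many of the numerators are independent copies of $(Yw\cdot X)_-$. The variance of $F_n(w)$ is $O(1/H_n)$, so $F_n(w)\to F(w)$ in probability. Choose a subsequence along which this holds almost surely for all finitely supported rational $w$. By Fatou's lemma, $L_n$ is almost surely bounded along a further, random subsequence. Along that subsequence, $F_n\to F$ at every point of $\ell^2$.

Consequently, any $w\in\ell^2$ with $y_iw\cdot x_i\ge0$ for all $i$ has $F(w)=0$. If $w\ne0$, then $Y=\mathrm{sign}(w\cdot X)$ almost surely. This is impossible in case (N). In case (W), $w$ must be a positive multiple of $w^*$, which violates the reversed label. Hence $w=0$.

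If the conclusion failed, there would be unit vectors satisfying more and more constraints, with their first $s$ coordinates bounded away from zero. A weak limit point would be nonzero and satisfy all constraints, a contradiction. ∎

*Theorem 3:* Let the stream be imperfect.

(a) If $\sum_tn_t/d_t=\infty$, then $\sup_{w\in V_n}|\mathrm{adv}(w)|\to0$ almost surely.

(b) If $\limsup n/D_n>2$, then almost surely $V_n=\emptyset$ for all large $n$.

(c) If the shape is subcritical, then $P(V_n\ne\emptyset\text{ for all }n)\ge1-Ce^{-cd_1}$.

*Proof:* Let $\varphi=E[Y\mid X]$ and $\varphi_s=E[Y\mid X^{\le s}]$. By martingale convergence, $E|\varphi-\varphi_s|\to0$.

(a) Since $\mathrm{adv}(w)=\frac12E[\varphi\,\mathrm{sign}(w\cdot X)]$, the calculation behind (2) gives
$$|\mathrm{adv}(w)|\le\tfrac12E|\varphi-\varphi_s|+\|w^{\le s}\|/\|w^{>s}\|.$$
Apply Lemma 5, and then let $s\to\infty$.

For the other two parts, we approximate the labels. Given a small $\rho>0$, choose $s$ with $E|\varphi-\varphi_s|\le\rho$. Independently for each $i$, couple $Y_i$ with a label $Y_i'$ such that $E[Y_i'\mid X_i]=\varphi_s(X_i)$ and $P(Y_i\ne Y_i')\le\rho/2$. The set $B_n=\{i\le n:y_i\ne Y_i'\}$ then satisfies
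$$P(|B_n|>\rho n)\le Ce^{-cn}, \tag{9}$$
with constants that also depend on $\rho$. Let $z_i$ be the part of $Y_i'x_i$ beyond coordinate $s$. These are independent standard Gaussian vectors in $\mathbb R^{p_i}$, independent of the numbers $e_i=\|X_i^{\le s}\|$.

(b) Choose $\eta>0$ such that $D_n\le(\frac12-2\eta)n$ infinitely often, and consider only such $n$. Take $\rho\le\eta$ with $(e/\rho)^\rho\le e^{\eta^2/4}$. After choosing $s$, take $\epsilon>0$ with $s\epsilon^2\le\eta^2/4$.

Fix $k$ with $p_k\ge1$, a unit vector $a\in\mathbb R^{p_k}$, and a set $B\subset[n]$ with $|B|\le\rho n$. Consider the system
$$a\cdot u=1,\qquad(z_i+\epsilon e_ia)\cdot u\ge0\quad\text{for }i\in(k,n]\setminus B. \tag{10}$$
Without the shifts $\epsilon e_ia$, Lemmas 1 and 2 bound its probability of feasibility by
$$P\big(\mathrm{Bin}(|(k,n]\setminus B|,\tfrac12)\le D_n\big)\le e^{-2\eta^2n}$$
for large $n$. Given the $e_i$, the likelihood ratio of the shifts has second moment $\exp(\epsilon^2\sum e_i^2)$. On the event $\sum_{i\le n}e_i^2\le2sn$, Cauchy–Schwarz therefore bounds the probability that (10) is feasible by $e^{-3\eta^2n/4}$. A union bound over $B$ gives $e^{-\eta^2n/2}$.

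By the strong law and Borel–Cantelli, almost surely (10) is infeasible for all such $B$ once $n$ is large. This holds simultaneously for every $k$ and every $a$ in a fixed finite $\frac12$-net of the unit sphere of $\mathbb R^{p_k}$.

Since $D_i$ is nondecreasing, the hypothesis implies $\sum1/D_i=\infty$. By Lemma 5, there is almost surely a $k$ with $p_k\geq1$ such that all $(\beta,u)\in V_k$ satisfy $\|\beta\|\le\epsilon\|u\|/2$. Now let $(\beta,u)\in V_n$. Its truncation lies in $V_k$, so some net point has $t:=a\cdot u>0$ and $\|\beta\|\le\epsilon t$. For $i\notin B_n$,
$$z_i\cdot u\ge-\|\beta\|e_i\ge-\epsilon te_i.$$
Thus $u/t$ solves (10) with $B=B_n$. By (9), this is almost surely impossible for large $n$. Once $V_n$ is empty, it stays empty.

(c) Take $\rho$ with $(e/\rho)^\rho\le e^{\delta^2/16}$. We may assume $d_1\ge s+4s/\delta$. We show that the features beyond $s$ suffice to separate the stream. They separate the first $d_1-s$ instances by linear independence.

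Fix $n>d_1-s$ and $B\subset[n]$, and reverse the signs of $z_i$ for $i\in B$. By Theorem 1, applied at times $n-1$ and $n$, these vectors first become inseparable at time $n$ with probability at most
$$P\big(\mathrm{Bin}(n,\tfrac12)\ge D_n-s\big)\le e^{-\delta^2n/8}.$$
Take a union bound over $|B|\le\rho n$, add (9), and sum over $n>d_1-s$. ∎

### C. Rates of Forgetting

Let $\log^*x$ be the number of logarithms needed to bring $x$ to at most $1$.

*Theorem 4:* Suppose that the shape is subcritical, case (N) holds, the label depends on $s$ features, and $\mu\ne0$. For all $1\le k<n$, with probability at least $1-Ce^{-ck}$,
$$c\,e^{-(\Lambda_n-\Lambda_k)/2}\ \le\ \Delta_{n,k}\ \le\ C^{1+\log^*(n/k)}\,e^{-(\Lambda_n-\Lambda_k)/2}.$$
The lower bound is achieved by a classifier that fits every instance after the first $k$.

*Proof:* Take $v$ from Lemma 3(b). For every $t\ge1$, the classifier $(\mu/\|\mu\|,tv)$ fits all instances in $(k,n]$. Choose $t$ so that $\|tv\|=C'G_{k,n}$ for a large constant $C'$. The lower bound follows from (2).

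For the upper bound, we first make $\kappa$ large, uniformly in the ignored set. By (N), every $\beta_0$ with $\|\beta_0\|_\infty=1$ has $P(\beta_0\cdot S<0)>0$. On a bounded set of positive probability, $\beta\cdot S$ is then bounded above by a negative constant for all $\beta$ near $\beta_0$. By compactness, there are $\tau>0$ and finitely many sets $Q\subset\mathbb R^s$ with two properties:

- Each has $P(S\in Q)\ge\tau$.
- Every $\beta$ with $\|\beta\|_\infty=1$ satisfies $\beta\cdot S\le-\tau$ on at least one of them.

Let $H\ge1$ be a constant to be chosen. If $\Lambda_n-\Lambda_k<H$, the upper bound is trivial. Otherwise, let $l_0$ be the first index with $\Lambda_{l_0}-\Lambda_k\ge H$. For $i\in(k,l_0]$, put $\lambda_i=\mathbf 1\{S_i\in Q\}/\sigma_i$, and let $M$ have rows $z_i/\sqrt{\sigma_i}$. It is $k$-likely that, for every $Q$,
$$\sum\lambda_i\ge\tau H-1,\qquad\Big\|\sum\lambda_iz_i\Big\|\le C\sqrt H,\qquad\|M\|\le C\sqrt H,$$
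with $C$ independent of $H$. The first bound follows from Hoeffding's inequality and (6). The other two hold in expectation, by $\sum D_i/\sigma_i^2\le(H+1)/\delta$ and by (4). Given the $S_i$, both are $C/\sqrt k$-Lipschitz functions of the Gaussian entries, so Gaussian concentration applies.

For any $B$ with $|B|\le k$, we have $\sum_{i\in B,\,i>k}1/\sigma_i\le1/\delta$. Removing $B$ thus reduces $\sum\lambda_i$ by at most $1/\delta$, and changes $\sum\lambda_iz_i$ by at most $\|M\|/\sqrt\delta$ in norm. A feasible pair $(\beta,u)$, with $Q$ chosen for $\beta$, has $z_i\cdot u\ge\tau$ whenever $i\notin B$ and $\lambda_i>0$. Summing with weights $\lambda_i$ gives
$$\kappa_{l_0}(B)\ge\frac{\tau(\tau H-1-1/\delta)}{C\sqrt H}.$$
Choose $H$ so that this is at least $2C_0/c_0$.

We now propagate the bound in stages. For a large integer constant $K$, put $l_1=\max(l_0,Kk)$. Then $G_{k,l_1}\le C$, so we may assume $l_1<n$. Define
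$$l_{j+1}=\min\big\{n,\ \lfloor k\,e^{c_1l_j/(2k)-1}\rfloor\big\}.$$
For large $K$, this sequence increases strictly until it reaches $n$, which takes $O(1+\log^*(n/k))$ steps. There are at most $(el_{j+1}/k)^k\le e^{c_1l_j/2}$ possibilities for $B\cap[l_{j+1}]$. By Lemma 4 and a union bound, it is $k$-likely that, for all stages and all $|B|\le k$,
$$\kappa_{l_{j+1}}(B)\ge\frac{c_0}2\,\kappa_{l_j}(B)\,G_{l_j,l_{j+1}}.$$
Here we used $\kappa_{l_j}(B)\ge\kappa_{l_0}(B)\ge2C_0/c_0$. Multiplying gives
$$\kappa_n(B)\ge C^{-1-\log^*(n/k)}G_{k,n}.$$
By (2), a classifier whose mistakes lie in $B$ has advantage at most $\sqrt s/\kappa_n(B)$. ∎

For classifiers that fit every instance, the iterated logarithm disappears and one wrong label is enough. Let $\mathcal E$ be the event that every $V_n$ contains a classifier $(\beta,u)$ with $\mu\cdot\beta>0$.

*Theorem 5:* Suppose that the shape is subcritical, the stream is imperfect, the label depends on $s$ features, and $\mu\ne0$. On $\mathcal E$, the quantity $\Delta_{n,0}$ has order $e^{-\Lambda_n/2}$ in probability. More precisely,
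$$\lim_{L\to\infty}\limsup_{n\to\infty}\Big[P\big(\Delta_{n,0}>Le^{-\Lambda_n/2}\big)+P\big(\mathcal E,\ \Delta_{n,0}<L^{-1}e^{-\Lambda_n/2}\big)\Big]=0.$$
Moreover, $P(\mathcal E)\ge1-Ce^{-cd_1}$, and $P(\mathcal E)>0$ whenever $d_1>s$.

*Proof:* Fix $\epsilon>0$. The upper bound is trivial if $\Lambda_n$ is bounded. Otherwise, Lemma 5 gives $\kappa_k(\emptyset)\to\infty$ almost surely. For a sufficiently large fixed $k$ and each $n\ge k$, Lemma 4 then gives $\kappa_n(\emptyset)\ge G_{k,n}$ with probability at least $1-\epsilon$. Apply (2).

For the lower bound, fix $k$ such that $D_k>s$ and Lemma 3(b) fails with probability at most $\epsilon$. Let $v$ be the vector it provides. The label also depends on $D_k$ features, so we may apply Lemma 3(b) again with $D_k$ in place of $s$ and a large fixed $l\ge k$ in place of $k$. This provides $v'$, again with failure probability at most $\epsilon$. Pad both vectors with leading zeros, and let $n>l$.

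On $\mathcal E$, let $w_0=(\beta_0,u_0)$ be the first rational point of $V_k$ with $\mu\cdot\beta_0>0$, in a fixed enumeration. The classifier $w_0+t(v+v')$ lies in $V_n$ whenever
$$t\ge1+\|w_0\|+\max_{i\le l}|w_0\cdot x_i|.$$
Indeed, neither correction decreases any score $y_iw\cdot x_i$. The vector $w_0$ fits $[k]$, the term $tv$ handles $(k,l]$, and the term $tv'$ handles $(l,n]$.

The first $s$ coordinates remain $\beta_0$, and $v+v'\ne0$. Increasing $t$ if necessary, we can make the norm of the remaining coordinates equal to $\Xi e^{\Lambda_n/2}$, where $\Xi$ is a finite random variable that does not depend on $n$. For $\Xi$ large enough, (2) gives an advantage of at least $\frac{\mu\cdot\beta_0}{4\Xi}e^{-\Lambda_n/2}$. Let $L\to\infty$, and then $\epsilon\to0$.

Finally, $\mathcal E$ holds if $z_1,\dots,z_n$ are separable for every $n$, since we may add a small multiple of $\mu$ to a separator. For $d_1>s$, Theorem 1 identifies the probability of this event with $P(\sum_{j=2}^i\xi_j<D_i-s\ \ \forall i)$, for independent fair bits $\xi_j$. This condition cannot fail before $i=d_1-s$, so (1) and Hoeffding's inequality give the bound $1-Ce^{-cd_1}$. Requiring a long initial run of zero bits shows that the probability is positive. ∎

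## VI. Examples

Suppose that all blocks bring the same numbers of instances and new features, with ratio $\alpha=n_t/m_t<2$. Then $\sigma_i=(2/\alpha-1)i+O(1)$, so
$$e^{-\Lambda_n/2}\asymp n^{-\theta},\qquad\theta=\frac{\alpha}{4-2\alpha}.$$
The exponent depends on neither the noise level nor the signal strength. Adding a fixed number of features to the first block changes $\Lambda_n$ by $O(1)$, so we can arrange $d_1>s$ without changing the rate. Table I lists several shapes.

**TABLE I.** Best advantage of a classifier that fits an imperfect stream. The rates hold on $\mathcal E$, under the label assumptions of Theorem 5.

| Shape | Order of $\Delta_{n,0}$ |
|---|---|
| $n_t=1,\ d_t=\lceil t\log^2(et)\rceil$ | $1$ |
| $n_t=1,\ d_t=\lceil t\log(et)\rceil$ | $(\log n)^{-1/4}$ |
| $\alpha=1/2$ | $n^{-1/6}$ |
| $\alpha=1$ | $n^{-1/2}$ |
| $\alpha=4/3$ | $n^{-1}$ |
| $\alpha>2$ | Eventually no classifier fits. |

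Under the assumptions of Theorem 4, take $k=\lfloor\varepsilon n\rfloor$. The best advantage at training error $\varepsilon$ then lies between $c\varepsilon^\theta$ and $C^{1+\log^*(1/\varepsilon)}\varepsilon^\theta$, where the constants also depend on the block sizes. In particular, a fused linear classifier with a fixed positive advantage must misclassify a fixed positive fraction of the past. This holds even when a thousand new features arrive with every instance.

## VII. Conclusion

On a Gaussian trapezoidal stream, corrections made for old instances are amplified by later ones. For imperfect streams, this fixes the capacity at two instances per feature. Below capacity, the sum $\sum_i1/(2D_i-i)$ governs how much accuracy is compatible with fitting the past. IIF does not require every past instance to be fitted, and our results show that some such tolerance is necessary when this sum diverges.

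The results are limited to linear classifiers and Gaussian features, and we give no explicit time scale for the collapse after one wrong label. It remains open whether the iterated logarithm in Theorem 4 can be removed, and whether the Kolmogorov limit persists for informative labels.
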